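# Seven Moments and Four Points Determine a Camera Pose

Claude

*Autonomous unpublished manuscript*

## Abstract

In blind perspective-$n$-point (PnP), a calibrated camera must be located from an unlabeled image of a known 3D point set. Bhattacharjee, Campbell and Shome proved that fourteen image moments up to order four identify a fixed pose for almost every model of at least twenty points. We prove that seven moments up to order three suffice for almost every model of at least four points. Four points and order three are necessary, and no six polynomial moments work for all model sizes. We also remove the restriction to a fixed pose: for almost every model of at least nine points, the fourteen moments distinguish all poses from one another. This stronger property requires order four, and five is the least number of points for which some order achieves it.

## 1. Introduction

Blind PnP asks for the pose of a calibrated camera when the 3D model and its image are known but the pairing of their points is not. Averages over the image ignore the pairing, so a short list of moments might determine the pose directly. Bhattacharjee, Campbell and Shome [1] proved that this happens. For a fixed true pose and almost every model of $N\ge20$ points, no other pose has the same fourteen moments of orders one to four.

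Their theorem leaves two questions. A pose has only six parameters, so fewer moments and points might suffice. Also, the exceptional models depend on the true pose, so a typical model could still have ambiguous viewpoints.

**Contributions.** We address both questions for complete, noiseless observations.

| Result | Poses identified | Points | Moments | Order |
|---|---|---|---|---|
| Theorem 1 of [1] | one fixed pose | $N\ge20$ | 14 | 4 |
| Theorem 1 | one fixed pose | $N\ge4$ | 7 | 3 |
| Theorem 2(a) | all poses at once | $N\ge9$ | 14 | 4 |
| Theorem 2(b) | all poses at once | $N\ge5$ | all up to order $N$ | $N$ |

Theorem 3 shows that none of the three numbers in Theorem 1 can be lowered. It also shows that order four is necessary in Theorem 2(a) and that five points are necessary in Theorem 2(b).

## 2. Related work

**Pose from moments.** Moments have been used for planar object pose [2], and feature averages for perspective pose [3]. The closest uniqueness result we know is that of [1]. We borrow its use of true camera coordinates, its polynomials that annihilate a Jacobian, and its division of competing poses by center and optical axis.

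**Pose from known pairs.** Three labeled points can admit several poses [4]. Four determine a generic pose [5] but can have ambiguous viewpoints [6], and critical configurations on twisted cubics are classical [7]. Theorem 3(a) and (c) are unlabeled versions of these known ambiguities, included to show sharpness. Ottaviani and Thomas [8] study when two ordered point sets have projectively equivalent images.

**Recovery from few measurements.** For linear regression without correspondences, $n$ power sums leave finitely many solutions in $n$ unknowns [9], and $n+1$ generically leave one [10]. Similar counts hold on general varieties and for multisets when the measurements are chosen generically [11, 12]. These results do not cover prescribed low-order moments under perspective.

**Proof techniques.** The proof of Theorem 1 adapts Connelly's argument that a generic framework shares its equilibrium stresses with every equivalent framework [13]. The proof of Theorem 2(a) passes to top-degree forms, as in [9], and uses a known property of consecutive power sums [14].

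## 3. Problem statement

**Input & camera.** A model is a tuple $\mathcal Y=(Y_1,\dots,Y_N)\in\mathbb R^{3N}$. A pose $\xi=(R,t)\in\mathrm{SE}(3)$ gives camera points $X_j=RY_j+t$, and it is *admissible* if they all have positive depth. We then write
$$X_j=\tilde u_j/w_j,\qquad \tilde u_j=(x_j,y_j,1),$$
where $u_j=(x_j,y_j)$ is the calibrated image point and $w_j>0$ is the inverse depth. The *unordered image* is the multiset $\{u_j\}$.

**Moments.** The moments of a list $\phi$ of polynomials are $\sum_j\phi(u_j)$. We omit the known factor $1/N$. The fourteen moments of [1] use all monomials of degrees one to four. Our seven moments use
$$\psi=(x,\;y,\;x^2,\;xy,\;y^2,\;x^3,\;y^3).$$
Equality of all moments through a given order is unaffected by a common affine change of image coordinates. Equality of the seven moments is unaffected by shifting and rescaling each axis. The results therefore also hold in pixels for a camera with zero skew.

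**Task.** We ask when equal moments force two admissible poses to coincide. "Almost every" refers to Lebesgue measure on $\mathbb R^{3N}$.

## 4. Uniqueness and stability of the pose

**One fixed pose.** Suppose that a second pose reproduced the moments on an open set of models. Differentiation would attach to each model point a plane that contains both camera centers. We show that these planes generically meet in a single point, which leaves only rotations about the true center to exclude.

**Theorem 1 (Seven moments and four points).** *Fix a pose $\xi^\star$ and $N\ge4$. For almost every model for which $\xi^\star$ is admissible, no other admissible pose has the same seven moments as $\xi^\star$.*

**Corollary 1 (Linear stability).** *For almost every such model and every compact set of admissible poses, there is a constant $C$ such that the seven moments $M(\xi)$ satisfy*
$$\|R-R^\star\|+\|t-t^\star\|\le C\,\|M(\xi)-M(\xi^\star)\|$$
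*throughout that set.*

The Fourier accuracy theorem in [1] uses its assumption of twenty inliers only to invoke pose uniqueness. Theorem 1 therefore extends it to four inliers.

**All poses at once.** In the next theorem, the model is chosen first and both poses may depend on it.

**Theorem 2 (No ambiguous viewpoints).**

*(a) For almost every model of $N\ge9$ points, distinct admissible poses give distinct vectors of fourteen moments.*

*(b) For almost every model of $N\ge5$ points, distinct admissible poses give distinct unordered images, and hence distinct moments through order $N$.*

**Lower bounds.** Each failure below occurs on a set of positive measure.

**Theorem 3 (Sharpness).** *Each of the following holds on a nonempty open set of models. In (a) and (b), the admissible true pose is fixed.*

*(a) For $N=3$, another admissible pose gives the same unordered image.*

*(b) For any six given polynomials and $N\ge72$, another admissible pose gives the same six moments. For five or fewer polynomials, this holds for every $N$.*

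*(c) For $N=4$, two distinct admissible poses give the same unordered image.*

*(d) For every $N\ge6$, two distinct admissible poses give the same moments through order three.*

There are five moments through order two, so (b) shows that Theorem 1 needs order three.

## 5. Conclusion

Order three is necessary and sufficient to identify a fixed pose of a generic model with at least four points. With at least nine points, order four is necessary and sufficient to identify every pose.

**Limitations.** The results are theoretical and concern complete inputs. The constant in Corollary 1 is not explicit, and uniqueness does not guarantee that a local solver finds the pose.

**Future work.** We have not decided whether order four distinguishes all poses for $5\le N\le8$. Nor have we excluded six specially chosen polynomials for an individual size $4\le N<72$.

## A. Proofs

### A.1 Coordinates & dimension bounds

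**Coordinates.** We work with the configuration $\mathcal X=(X_j)$ in the first camera's coordinates. A second pose is a motion $g=(Q,\gamma)\ne(I,0)$, which gives $X_j'=QX_j+\gamma$. Primes refer to the second camera. The two centers coincide exactly when $\gamma=0$. A *roll* is a rotation about the optical axis $e_3$, and a vector is *horizontal* if it is orthogonal to $e_3$.

**Pose derivatives.** Put $D=x\partial_x+y\partial_y$ and $\Theta=x\partial_y-y\partial_x$. Up to sign, infinitesimal rotations and translations move the image along the six fields
$$\Theta,\quad \tau\partial_x+xD,\quad \tau\partial_y+yD,\qquad w\partial_x,\quad w\partial_y,\quad wD,\tag{A1}$$
with $\tau=1$. The pose Jacobian $J(\mathcal X)$ of the moments has entries $\sum_j(VP)(u_j,w_j)$. Its rows are indexed by the polynomials $P$ and its columns by the fields $V$ in (A1).

For monomial features, any $\tau>0$ gives the Jacobian of the image enlarged by $\tau^{-1/2}$, up to nonzero row and column factors. The entries are polynomial in $(u,w,\tau)$. To show that a polynomial expression in them is not identically zero, we may therefore take $\tau=0$ and arbitrary real $w_j$. At $\tau=0$, a point with $u_j=0$ and $w_j=0$ contributes nothing.

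**Dimension facts.** We use the following properties of semialgebraic sets [15].

- Images do not increase dimension.
- The dimension of a family is at most that of its base plus that of its largest fiber, and at least that of its base plus that of its smallest fiber.
- A semialgebraic set is null unless it has interior.
- A semialgebraic surjection has a semialgebraic section, and semialgebraic maps on open sets are smooth on a dense open subset.
- A real zero set has dimension at most that of the complex zero set.

Over $\mathbb C$, Krull's principal ideal theorem [16] gives two further facts.

**(F1)** If an algebraic cone meets $k$ hypersurfaces simultaneously only at the origin, its dimension is at most $k$. Indeed, every component contains the origin, and each equation lowers the local dimension by at most one.

**(F2)** Let $f_i$ be polynomials in variables $z$ of positive integer weights, with coefficients regular on an affine variety $T$. Replacing each $f_i$ by its part of top weight does not decrease the dimension of the zero set.

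To see (F2), take a component $Z$ of the zero set and let $h\cdot z$ denote weighted scaling. The closure of $\{(t,h\cdot z,h):(t,z)\in Z,\ h\ne0\}$ is irreducible of dimension $\dim Z+1$ and contains points $(t,0,0)$. Its section $h=0$ thus has dimension $\dim Z$, and all top parts vanish there.

**Lemma A1 (Power sums).**

*(a) If $n$ consecutive power sums of positive order of a finite complex list vanish, the list is zero or has more than $n$ distinct nonzero values.*

*(b) The set $V_{m,n}=\{q\in\mathbb C^m:\sum_jq_j^k=0,\ 1\le k\le n\}$ is $\{0\}$ for $m\le n$. It has dimension $m-n$ for $m>n$ and is irreducible for $m\ge n+2$.*

*(c) Divide a set of indices into groups $G_1,G_2,G_3$ of sizes at most $4,3,2$. Put $t_j=i$ on $G_i$, and let the signs $\varepsilon_j=\pm1$ be constant on each group. If*
$$\sum_j\varepsilon_js_j^kt_j^b=0\qquad(0\le b<k\le4),$$
*then all the complex numbers $s_j$ vanish.*

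*Proof.* For (a), suppose there are between one and $n$ distinct nonzero values. Their positive multiplicities would solve a homogeneous Vandermonde system of full column rank, which is impossible.

For (b), part (a) gives the first claim and shows that the Jacobian has rank $n$ at every nonzero solution. The projectivization is therefore a smooth complete intersection. In positive dimension it is connected [16, Ex. III.5.5], hence irreducible.

For (c), the equations with $k=3,4$ and $b=0,1,2$ form Vandermonde systems in the three group sums. Thus $G_3$ has vanishing power sums of orders three and four, and is zero by (a). The equations with $k=2,3,4$ and $b=0,1$ then show that $G_2$ is zero. Those with $b=0$ show that $G_1$ is zero. ∎

### A.2 Cameras with a common center

If $\gamma=0$ and $|Q_{33}|=1$, admissibility makes $Q$ a roll. The following lemma treats the other rotations. Depths do not affect either image, so codimensions in image space and in configuration space agree.

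**Lemma A2 (Tilted optical axis).** *Let $\gamma=0$, $|Q_{33}|<1$ and $n\in\{2,4\}$. The images that are in front of both cameras and have equal moments through order $n$ form a set of codimension at least $\min(N,2n)$ in $\mathbb R^{2N}$. If $n=4$, $N\ge9$ and $Q$ is not a half-turn, the codimension is at least nine.*

*Proof.* Put $\alpha(u)=(Q\tilde u)_3>0$ and $\beta(u)=(Q^\top\tilde u)_3$. Then $\beta(u')=1/\alpha(u)$. Both affine functions have constant term $Q_{33}$, and their linear parts have the same nonzero length.

*Case 1. Opposite linear parts.* Here $\alpha+\beta=2Q_{33}$, so
$$\alpha(u)-\alpha(u')=\alpha(u)+1/\alpha(u)-2Q_{33}>0.$$
The two means differ, and the set is empty.

*Case 2. Equal linear parts.* Now $Q$ swaps the independent vectors $e_3$ and $Qe_3$, so it is a half-turn and negates their common normal $\nu$. In the affine coordinates $x=\alpha(u)$ and $y=\nu\cdot\tilde u$,
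$$x'=1/x,\qquad y'=-y/x,\qquad x>0.\tag{A2}$$
Equal moments imply
$$\sum_j(x_j^i-x_j^{-i})=0\quad(1\le i\le n),\qquad \sum_jy_j(x_j^i+x_j^{-i-1})=0\quad(0\le i<n).$$

Let $m$ be the number of distinct values of $\rho_j=x_j+1/x_j$. The function $x^i+x^{-i-1}$ is $1+1/x$ times a polynomial of degree $i$ in $\rho$. The second system therefore has rank $\min(m,n)$ in $y$. For $m<n$, the solutions have dimension at most $m+(N-m)=N$.

For $m\ge n$, the first system has Jacobian rank $n$. Otherwise, a nonzero combination $\sum_{i=1}^nc_i(x^i+x^{-i})$ would vanish at every $x_j$ and $1/x_j$. A root at $1$ is at least double by symmetry, so there would be $2n$ positive roots with multiplicity. Descartes' rule allows at most $2n-2$. These solutions therefore have dimension at most $2N-2n$.

*Case 3. Independent linear parts.* In the coordinates $x=\alpha(u)$ and $y=\beta(u)$,
$$x'=(c_1y+c_2)/x+c_3,\qquad y'=1/x,$$
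where $c_1\ne0$ because the map is injective. Apply (F2) with $x\in(\mathbb C^*)^N$ and weight one on each $y_j$, and put $q_j=y_j/x_j$. The monomials $y^k$ and $x^k$ give
$$\sum_jy_j^k=\sum_jq_j^k=0\qquad(1\le k\le n).$$

Consider the stratum where exactly $m$ of the $y_j$ are nonzero. At those indices, $y_j$ and $q_j$ determine $x_j$. By Lemma A1(b), the stratum has dimension $N$ if $m=0$, is empty if $1\le m\le n$, and otherwise has dimension at most $(N-m)+2(m-n)$. This proves the first bound.

For $n=4$ and $N\ge9$, only the stratum $m=N$ needs a further equation. The monomial $x^2y$ supplies $\sum_jq_j^3/y_j=0$. Fix $y$, and choose $i,j$ with $y_i\ne y_j$, which is possible because the entries are nonzero and sum to zero. If the new equation held throughout $V_{N,4}$, exchanging $q_i$ and $q_j$ would give $q_i^3=q_j^3$ there. This fails for a suitable ordering of the fifth roots of unity padded with zeros. Since $V_{N,4}$ is irreducible, the stratum has dimension at most $(N-4)+(N-5)=2N-9$. ∎

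### A.3 Proof of Theorem 1

Here $M$ and $J$ refer to the seven moments. If $J(\mathcal X)$ has rank six, its columns are annihilated by a polynomial $P$ in the span of $\psi$, unique up to scale. Define
$$n_j=w_j\,(P_x,\;P_y,\;-DP)(u_j).$$
This is the gradient of $P(u_j)$ with respect to $X_j$, and it satisfies $n_j\cdot X_j=0$.

**Lemma A3 (The gradients span space).** *For $N\ge4$ and all configurations outside a proper algebraic subset, $J$ has rank six and the $n_j$ span $\mathbb R^3$.*

*Proof.* The signed $6\times6$ minors of $J$ give the coefficients of $P$. By Appendix A.1, one example with $\tau=0$ suffices. In it, we need $J$ to have rank six and the vectors $(P_x,P_y,DP)(u_j)$ to span $\mathbb R^3$. Take
$$u_1=(1,0),\quad u_2=(0,1),\quad u_3=(-1,-1),\quad u_4=(1,1),\qquad (w_1,\dots,w_4)=(1,0,1,0),$$
and set $u_j=0$ and $w_j=0$ for $j>4$.

For $P$ in the span of $\psi$, we have $\nabla P=(A(x)+dy,\,B(y)+dx)$, where $A$ and $B$ are arbitrary polynomials of degree at most two. The four gradients are therefore
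$$(a_1,b_1),\quad(a_2,b_2),\quad(a_3,b_3),\quad(a_1+d,\,b_2+d),$$
and these seven numbers are coordinates on the span. The six fields give
$$\begin{aligned}
w\partial_x&:\ a_1+a_3=0, & xD&:\ 2a_1+b_2+a_3+b_3+2d=0,\\
w\partial_y&:\ b_1+b_3=0, & yD&:\ a_1+2b_2+a_3+b_3+2d=0,\\
wD&:\ a_1-a_3-b_3=0, & \Theta&:\ b_1-a_2+a_3-b_3+b_2-a_1=0.
\end{aligned}$$
The solutions are the multiples of $(a_1,b_1,a_2,b_2,a_3,b_3,d)=(1,-2,-5,1,-1,2,-2)$, so $J$ has rank six. At $u_1,u_2,u_4$, the vectors $(P_x,P_y,DP)$ are $(1,-2,1)$, $(-5,1,1)$ and $(-1,-1,-2)$. Their determinant is $27$. ∎

*Proof of Theorem 1.* The map $\mathcal Y\mapsto\mathcal X=\xi^\star\mathcal Y$ preserves null sets, so we work with $\mathcal X$.

*Case 1. Common center.* A nontrivial roll preserves the mean only when the mean is zero, a condition of codimension two that does not depend on the angle. For a fixed tilted $Q$, Lemma A2 with $n=2$ gives codimension at least four. Rotations have three parameters, so the union over $Q$ is null.

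*Case 2. Distinct centers.* Suppose that the configurations with a competing pose having $\gamma\ne0$ do not form a null set. On some open set there is then a smooth choice $g(\mathcal X)$ with $\gamma\ne0$ and
$$M(\mathcal X)=M(\mathcal X'),\qquad \mathcal X'=g(\mathcal X)\mathcal X.$$
Choose $\mathcal X$ in this set satisfying Lemma A3. Differentiating in any direction $\dot{\mathcal X}$ gives
$$dM_{\mathcal X}(\dot{\mathcal X})-dM_{\mathcal X'}(Q\dot{\mathcal X})\in\operatorname{im}J(\mathcal X'),\tag{A3}$$
because the derivative of $g$ contributes an infinitesimal rigid motion of $\mathcal X'$.

If $\dot{\mathcal X}$ is an infinitesimal rigid motion of $\mathcal X$, then $Q\dot{\mathcal X}$ is one of $\mathcal X'$. Hence $\operatorname{im}J(\mathcal X)\subseteq\operatorname{im}J(\mathcal X')$. The first space has dimension six and the second at most six, so they are equal. The same polynomial $P$ annihilates both.

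Apply $P$ to (A3) with $\dot{\mathcal X}$ arbitrary. We obtain $n_j=Q^\top n_j'$, where $n_j'$ is the gradient of $P(u_j')$ with respect to $X_j'$. Therefore
$$0=n_j'\cdot X_j'=n_j\cdot X_j+n_j\cdot Q^\top\gamma=n_j\cdot Q^\top\gamma$$
for every $j$. The $n_j$ span $\mathbb R^3$, so $\gamma=0$, a contradiction. ∎

*Proof of Corollary 1.* Near $\xi^\star$, the bound follows because $J$ has rank six. On the compact remainder, the moment difference is continuous and nonzero by Theorem 1, so its norm is bounded below. ∎

### A.4 Proof of Theorem 2(a)

We first discard the models with three collinear points and those whose first nine points lie on a singular quadric. Both sets are null. For the second, singular quadrics have eight parameters and $8+2\cdot9<27$.

Let $\mathcal W$ be the set of remaining configurations that admit a second pose with the same fourteen moments. It suffices to prove
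$$\dim\mathcal W\le3N-6.\tag{A4}$$
Indeed, the ambiguous models are the image of $\mathcal W\times\mathrm{SE}(3)$ under $(\mathcal X,\xi)\mapsto\xi^{-1}\mathcal X$. Rolling both cameras by the same angle preserves equality of moments, so every fiber contains a circle. By (A4), the image has dimension at most $3N-1$.

For $\gamma\ne0$, corresponding image points satisfy the epipolar equation $\det(\tilde u',\gamma,Q\tilde u)=0$. Write $B(v,v')=\det(v',\gamma,Qv)$ for its bilinear part on horizontal vectors. We prove the following bounds and then treat rolls separately. In every row, the codimension exceeds the number of parameters by six, as (A4) requires.

| Motion | Parameters | Codimension for a fixed motion |
|---|---|---|
| $\gamma\ne0$, $B$ not alternating | 6 | $\ge12$ |
| $\gamma\ne0$, $B$ alternating | 3 | $\ge9$ |
| $\gamma=0$, tilted, not a half-turn | 3 | $\ge9$ |
| $\gamma=0$, tilted half-turn | 2 | $\ge8$ |

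The last two rows are Lemma A2.

*Case 1. $B$ is not alternating.* Choose linear image coordinates whose first basis vector satisfies $B(v,v)\ne0$. Consider eight pairs $(u_j,u_j')$ that satisfy the epipolar equation and have a prescribed difference of moments. We show that they form a set of dimension at most twelve.

Give $x,x'$ weight two and $y,y'$ weight one. The top part of each epipolar equation is a nonzero multiple of $x_jx_j'$. The top parts of the moment equations say that the moment difference is zero. The resulting cone is a finite union of pieces, on each of which every index makes one of two choices:

- If $x_j'=0$, put $\varepsilon_j=1$ and $(s_j,v_j,\eta_j)=(x_j,y_j,y_j')$.
- If $x_j=0$, put $\varepsilon_j=-1$ and $(s_j,v_j,\eta_j)=(x_j',y_j',y_j)$.

Each piece is the cone in $\mathbb C^{24}$ defined by
$$\sum_j\varepsilon_js_j^av_j^b=0\quad(a\ge1,\ a+b\le4),\qquad \sum_j\varepsilon_j(v_j^b-\eta_j^b)=0\quad(1\le b\le4).$$

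Some four indices share a sign, and we take them as $G_1$. Whatever their signs, the other four can be divided into constant-sign groups $G_2,G_3$ of sizes at most three and two. Impose the twelve equations
$$v_j=t_js_j\quad(\text{all }j),\qquad \eta_j=0\quad(j\notin G_1).$$
Lemma A1(c) gives $s=v=0$. The four remaining $\eta_j$ then have four vanishing power sums, so they are zero. Facts (F1) and (F2) give the bound twelve. The same bound holds for seven pairs, because their cone embeds in this one by adding a zero pair.

A point off the line through the two centers is determined by $(u,u')$, and at most two points lie on that line. If eight points lie off it, fixing all the others gives total dimension at most $3(N-8)+12=3N-12$. Otherwise $N=9$ and two points lie on the line, which gives dimension at most $2+12<3N-12$.

*Case 2. $B$ is alternating and $\gamma_3\ne0$.* Write $Qv=Lv+\mu(v)\gamma$ for horizontal $v$, with $Lv$ horizontal. The identity $B(v,v)=0$ makes $Lv$ parallel to $v$ for every $v$, so $L=\lambda I$. Since $Q$ preserves lengths,
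$$(1-\lambda^2)|v|^2=\mu(v)\bigl(2\lambda\,\gamma\cdot v+\mu(v)|\gamma|^2\bigr).$$
A nonzero $v\in\ker\mu$ gives $\lambda=\pm1$, and then one of the two linear factors vanishes identically. Thus each $\gamma$ allows at most four rotations, and the family has three parameters.

Put $e=\gamma_{1:2}/\gamma_3$. Then $u'-e=r\omega$, where
$$\omega=(Q\tilde u)_{1:2}-e\,(Q\tilde u)_3,\qquad 1/r=(Q\tilde u)_3+\gamma_3w.$$
The affine map $u\mapsto\omega$ has linear part $\lambda I$, so $(\omega,r)$ determines the point. Center the monomials at $e$ and apply (F2) with weight one on $r$, treating $\omega$ as a coefficient. We obtain the cone
$$\sum_jr_j^{a+b}\,\omega_{j1}^a\,\omega_{j2}^b=0\qquad(1\le a+b\le4).$$
Divide the first nine indices into groups of sizes $4,3,2$. Impose $\omega_j=r_j(1,t_j)$ on them, and set all variables of the other points to zero. These $3N-9$ equations leave only the origin, by Lemma A1(c) with $s_j=r_j^2$. Fact (F1) gives codimension at least nine.

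*Case 3. $B$ is alternating and $\gamma_3=0$.* Up to sign, $B(v,v)$ is the product of $\det(v_{1:2},\gamma_{1:2})$ and $(Qv)_3$. Hence $Q$ preserves the horizontal plane, and admissibility makes it a roll $G$. This family also has three parameters, and $u'=Gu+w\gamma_{1:2}$.

Choose linear image coordinates with $\gamma_{1:2}$ along the first axis, and write $Gu=(\eta,y')$. The triple $(x',y',\eta)$ determines the point. Apply (F2) with weight one on $x'$, treating $y'$ and $\eta$ as coefficients. This gives
$$\sum_j(x_j')^a(y_j')^b=0\qquad(a\ge1,\ a+b\le4).$$
Impose $y_j'=t_jx_j'$ and $\eta_j=0$ on nine points, grouped as before, and set the other variables to zero. Lemma A1(c) and (F1) again give codimension at least nine.

*Case 4. A roll about the common center.* Put $z=x+\mathrm iy$, so that $z'=e^{\mathrm i\theta}z$ with $e^{\mathrm i\theta}\ne1$. Equal moments imply
$$\sum_jz_j=\sum_jz_j^2\bar z_j=\sum_jz_j^k=0,$$
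where $k=3$ if $e^{\mathrm i\theta}=-1$ and $k=2$ otherwise. Over all angles, this gives only two systems, each of six real equations.

Each system has Jacobian rank six. Otherwise a nonconstant polynomial of degree at most three would be critical at every $u_j$. One of its partial derivatives would be a nonzero polynomial of degree at most two that vanishes on the image. The model would then lie on a quadric cone, which we excluded. This case therefore has codimension six, completing (A4). ∎

### A.5 Proof of Theorem 2(b)

Equal unordered images give a permutation $\sigma$ and numbers $\lambda_j>0$ with
$$QX_j+\gamma=\lambda_jX_{\sigma(j)}.$$
Let $\mathcal W$ be the set of configurations of nonzero points that satisfy such equations with $(Q,\gamma)\ne(I,0)$. It is invariant under all rotations about the center, so the map to models in Appendix A.4 now has fibers of dimension at least three. It suffices to prove $\dim\mathcal W\le3N-4$.

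*Step 1. Pure translations.* If $Q=I$, adding $\gamma$ does not decrease $\gamma\cdot X/|X|$, and increases it strictly unless $X$ is parallel to $\gamma$. The sum of these quantities is preserved, so all points lie on one line through the origin. This set has dimension $N+2\le3N-4$.

*Step 2. One cycle.* Fix $Q\ne I$ and $\gamma$. Number a cycle of $\sigma$ as $1,\dots,k$ and put $\Lambda=\lambda_1\cdots\lambda_k$. Its points are determined by $X_1$ and the $\lambda_j$, and
$$(\Lambda I-Q^k)X_1=\sum_{i=0}^{k-1}\lambda_1\cdots\lambda_i\,Q^{k-1-i}\gamma.\tag{A5}$$
If $\Lambda\ne1$, the matrix is invertible. If $\Lambda=1$ and $Q^k\ne I$, its kernel has dimension one. In both cases the cycle contributes at most $k$ dimensions.

If $\Lambda=1$ and $Q^k=I$, then $k\ge2$ and the cycle contributes at most $k+2$. When $\gamma\ne0$, the right side of (A5) must vanish. This determines $\lambda_{k-1}$ from the earlier factors and lowers the bound to $k+1$.

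*Step 3. All cycles.* Let $r\le\lfloor N/2\rfloor$ count the cycles with $Q^k=I$. If $r=0$, the total dimension is at most $N+6\le3N-4$.

If $r>0$, then $Q$ has order at most $N$ and lies in a two-dimensional family. For $\gamma=0$, the total is at most $N+2+2r\le3N-4$. For $\gamma\ne0$, it is at most $N+5+r$, which is at most $3N-4$ unless $N=5$ and $r=2$.

In that last case, both cycles have length two and $Q$ is a half-turn. A cycle contributes its extra dimension only if $Q\gamma=-\lambda_1\gamma$, which confines $\gamma$ to a plane. The total is then at most $2+2+5+2=11=3N-4$.

Finally, the moments through order $N$ determine the first $N$ power sums of $x_j+\mathrm iy_j$. By Newton's identities, they determine the unordered image. ∎

### A.6 Proof of Theorem 3

Each open set comes from an exact ambiguity that persists by the implicit function theorem. The nearby poses remain distinct and admissible.

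*Part (a).* Take $u_1=(1,0)$, $u_2=(-1,0)$ and $u_3=(0,1)$, all at depth one. The fields (A1) span $xD$, $yD$ and the four similarity fields. The combinations $\partial_x-xD$ and $yD$ move only $u_3$, in independent directions. The similarities move $u_1$ and $u_2$ arbitrarily. The map from poses to labeled images is thus a local diffeomorphism.

A half-turn of this isosceles triangle swaps its first two points. For every nearby configuration, a pose near that half-turn therefore reproduces the image with the first two labels swapped.

*Part (b).* If $J$ has rank below six everywhere, the constant rank theorem gives a curve of competing poses wherever the rank is maximal. This covers five or fewer polynomials. Otherwise, the linear span $\mathcal J$ of the one-point Jacobians $J(u,w)$ contains an invertible $6\times6$ matrix.

Fix a tilted half-turn $Q$ about the center, with image map $H$ as in (A2), and put
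$$S=\{J(u,w)+J(Hu,\tilde w):x>0,\ w>0,\ \tilde w>0\}.$$
We claim that $S$ spans $\mathcal J$. A linear functional of $J(u,w)$ has the form $f(u)+wf_1(u)$ with polynomials $f,f_1$. If it vanishes on $S$, then $f_1=0$ and $f\circ H=-f$. The map $H$ sends distinct nonconstant monomials to distinct Laurent monomials with poles. Thus $f$ is constant, and hence zero, which proves the claim.

Let $\mathcal A$ be the affine hull of $S$. The determinant is homogeneous and nonzero somewhere on $\mathcal J$, so it is nonzero somewhere on $\mathcal A$. The derivatives of the parametrization of $S$ span the direction space of $\mathcal A$, and at most $36$ parameter points are needed for this. For $k\ge36$, the sums of $k$ elements of $S$ therefore contain a relatively open subset of $k\mathcal A$. A point on the axis of $Q$ contributes half an element of $S$, which handles odd $N$.

Hence, for every $N\ge72$, some configuration $\mathcal X$ has an $H$-invariant unordered image and invertible $J(\mathcal X)$. The configurations $Q\mathcal X$ and $\mathcal X$ have equal moments. For every true configuration near $Q\mathcal X$, a motion near $Q$ then matches the six moments.

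*Part (c).* Take $u_1=-u_2=(1,0)$ and $u_3=-u_4=(0,1)$ at depth one. The derivatives of $(u_1+u_2,\,u_3+u_4)$ along $\partial_x+xD$, $\partial_y+yD$, $\partial_x$ and $\partial_y$ are
$$(4,0,2,0),\quad(0,2,0,4),\quad(2,0,2,0),\quad(0,2,0,2).$$
They are independent, so every nearby model has a pose at which both sums vanish. Rolling that camera by $\pi$ preserves the unordered image.

*Part (d).* Identify the image plane with $\mathbb C$, and let $Q$ be the roll by $\zeta=e^{2\pi\mathrm i/3}$. Take the image points $1,\zeta,\zeta^2,\mathrm i,\mathrm i\zeta,\mathrm i\zeta^2$ and $N-6$ points at zero. At every image scale and for all depths, $\mathcal X$ and $Q\mathcal X$ have the same unordered image. It suffices to show that, for the nine moments through order three, $[\,J(\mathcal X)\ \ J(Q\mathcal X)\,]$ has rank nine at some scale and some positive depths. By Appendix A.1, we may take $\tau=0$ and $w=(1,-1,0,\dots,0)$.

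Put $T_a(u)=a_{1:2}-a_3u$ for $a\in\mathbb R^3$. This vanishes exactly when $a$ is parallel to $\tilde u$. Translations $a$ and $a'$ of the two configurations produce the velocities $T_a(u_1)$, $T_{a'-a}(u_2)$ and $-T_{a'}(u_3)$ at the first three image points, and zero elsewhere. Since $\tilde u_1,\tilde u_2,\tilde u_3$ are independent, this map from $\mathbb R^6$ is injective, and hence onto.

A polynomial $P$ that annihilates all columns is therefore critical at $1,\zeta,\zeta^2$. Solving this condition in each of the three eigenspaces of rotation by $\zeta$ gives
$$P=c_0P_0+c_1P_1+\bar c_1\overline{P_1},\qquad P_0=z^3+\bar z^3-3z\bar z,\qquad P_1=2z^2\bar z-\bar z^2-4z.$$
Only the second triangle contributes to the rotation columns, and only terms invariant under $\zeta$ survive summation over it. Direct evaluation gives
$$\sum_j\Theta P(u_j)=18c_0,\qquad \sum_j\bar z_j\,DP(u_j)=(6-6\mathrm i)\,c_1.$$
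Both sums must vanish, so $P=0$ and the rank is nine. The moment difference is therefore a submersion in the pair of poses at a suitable admissible configuration. Every nearby model has two distinct admissible poses with equal moments through order three. ∎
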